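# Breakdown point and maximum bias of maximum likelihood estimation for the Laplace-like distribution on a set of strings

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum likelihood estimator of the location of a Laplace distribution on the real line is the median, which resists any contamination below one half. We ask how much contamination the corresponding estimator resists for the Laplace-like distribution on strings of Koyano, Hayashida, and Akutsu. We first show that the sizes of the Levenshtein spheres around any string are submultiplicative in the radius, which lets us compare likelihoods without a formula for these sizes. Next, we determine the breakdown point. Over $a$ letters it equals $\log\gamma/\log(a\gamma)$, where $\gamma=4(a-1)$ for the Levenshtein and longest common subsequence distances and $\gamma=2a-1$ for the extended Hamming distance. This exceeds one half, but for the same reason a minority of short strings can capture the estimate. Contamination below one third causes an error bounded independently of the length of the location string, and one third cannot be increased in general. Finally, we find the exponent of this error for almost all location strings, and we show that the median string has no error at all in the same setting.

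## 1 Introduction

Collections of strings are seldom clean. A set of gene sequences may contain fragments and sequences from unrelated genes, and a cluster under construction usually contains strings that belong to other clusters. A procedure that summarizes such data by one string should therefore be judged partly by its response to outliers. For numerical data, the standard measures of this response are the maximum bias under contamination [10] and the breakdown point [8, 9].

The usual summary of a set of strings is the median string [11]. Like a median in any metric space, it has breakdown point at least one half [14]. Koyano, Hayashida, and Akutsu [13] observed, however, that it can differ from the mode of a unimodal symmetric distribution. They introduced a Laplace-like distribution on strings and built a clustering procedure on the maximum likelihood estimation of its parameters. They list seven analogies with the Laplace distribution on $\mathbb R$, and their consistency results assume that the model is correct. A main reason for using the Laplace likelihood on $\mathbb R$ is that it remains reliable when the model is not correct. To our knowledge, it has not been asked whether this property carries over to strings.

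The difficulty is that the likelihood contains the size of a sphere of strings. Under the Levenshtein distance this size depends on the center, and no general formula is available; see [2, 3, 12] for special cases and bounds. The resulting loss is not even symmetric, so the results on metric medians do not apply. The closest result that we know for asymmetric losses is due to Comăneci and Plastria [6]: the Fermat–Weber point for a gauge with asymmetry $\sigma$ has breakdown point $1/(1+\sigma)$. One of our thresholds has the same form. On strings, however, it is not the breakdown point, and the estimator passes through as many as four regimes.

In this paper, we answer the question for the Levenshtein, longest common subsequence, and extended Hamming distances. Section 2 gives inequalities for sphere sizes that hold for every center. In Section 3, we find the exact breakdown point for every alphabet with at least two letters. In Section 4, we determine the size of the bias. For example, take the Levenshtein distance, a typical binary location string of large length $n$, dispersion $n^{3/4}$, and a proportion $\epsilon$ of outliers. The maximum bias is as follows.

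| $\epsilon$ | $(0,\frac15)$ | $(\frac15,\frac13)$ | $(\frac13,\frac23)$ | $(\frac23,1)$ |
|---|---|---|---|---|
| Maximum bias | $0$ | $n^{(5\epsilon-1)/(4\epsilon)+o(1)}$ | $\Theta(n)$ | $\infty$ |

In Section 5, we show that the median string in the same setting equals the location string for every $\epsilon<1/2$. Sections 4 and 5 use the principle that optimal alignments of noisy copies of a typical string follow the true alignment. Chakraborty, Das, and Krauthgamer [4] used this principle to show that a median of independent insertion–deletion traces is close to the original string. Here the edits are not independent, and we need an estimate that holds at each position. Auxiliary facts are collected in Subsections A1 and A2 of the Appendix, and the results of the main text are proved in Subsection A3.

## 2 Spheres of strings and the Laplace-like likelihood

Let $A=\{0,\dots,a-1\}$ with $a\ge2$. Let $A^*$ be the set of strings on $A$, and let $o$ be the empty string. We consider three distances $d$ on $A^*$:

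- the Levenshtein distance $d_L$, which counts insertions, deletions, and substitutions;
- the longest common subsequence distance $d_S$, which allows only insertions and deletions;
- the extended Hamming distance $d_{H'}$, which counts differing sites after the shorter string is padded with empty letters.

We call the first two the *edit distances*. A statement applies to all three unless we say otherwise. We write $U(u,r)$ and $\partial U(u,r)$ for the ball and the sphere with center $u$ and radius $r$, and $V_u(r)$ and $N_u(r)$ for their sizes. Constants $C$ depend only on $a$, constants $C_\epsilon$ depend only on $a$ and $\epsilon$, and both may change from line to line.

The Laplace-like distribution $L_{A^*}(\lambda,\rho)$ of [13] has the probability function
$$
q(s;\lambda,\rho)=\frac{1}{(\rho+1)N_\lambda(d(\lambda,s))}\Bigl(\frac{\rho}{\rho+1}\Bigr)^{d(\lambda,s)} .
$$
Thus $d(\lambda,s)$ is geometric with mean $\rho$, and $s$ is uniform on the sphere given this distance. We set
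$$
c(m,s)=\log N_m(d(m,s)),\qquad G(t)=(1+t)\log(1+t)-t\log t,\qquad G(0)=0.
$$

All distributions on $A^*$ are assumed to have finite mean length, and $\mathrm E_P$ denotes expectation over $s\sim P$. The infimum of $-\mathrm E_P\log q(s;m,\rho)$ over $\rho>0$ equals
$$
\Lambda_P(m)=\mathrm E_P\,c(m,s)+G\bigl(\mathrm E_P\,d(m,s)\bigr).
$$
Let $T(P)$ be the set of minimizers of $\Lambda_P$. It is finite and nonempty because $\Lambda_P(m)\to\infty$ as $|m|\to\infty$. If $P$ is an empirical distribution, $T(P)$ is the set of maximum likelihood estimates of $\lambda$ with $\rho$ unknown.

We begin with three inequalities that replace a formula for $N_u(r)$.

**Proposition 1.** *Let $u\in A^*$, $L=|u|$, and $r,k\ge0$.*

*(a) For the edit distances, $N_u(r+k)\le N_u(r)N_u(k)$. For $d_{H'}$, the same holds with an additional factor $2$ on the right.*

*(b) $a\,V_u(r+1)\log_2V_u(r+1)\ge(L-r)V_u(r)$.*

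*(c) For the edit distances, $(r+1)N_u(r+1)\le4a(L+r+1)N_u(r)$.*

Part (b) is an isoperimetric inequality; compare the bounds on shadows in [1]. We now put
$$
(\gamma,\kappa)=
\begin{cases}
\bigl(4(a-1),\ 2\bigr)&\text{if }d=d_L\text{ or }d=d_S,\\[2pt]
\bigl(2a-1,\ \log_a(2a-1)\bigr)&\text{if }d=d_{H'}.
\end{cases}
$$
The loss $c$ satisfies two weak forms of the triangle inequality.

**Proposition 2.** *Let $\lambda,m,s\in A^*$, $n=|\lambda|$, and $k=d(\lambda,m)$.*

*(a) $c(\lambda,s)\le c(m,s)+\kappa\,c(m,\lambda)+\log2$.*

*(b) If $1\le k\le n/2$, then $c(\lambda,s)\le c(m,s)+k\log(n/k)+Ck$.*

## 3 Breakdown point of the maximum likelihood estimator on $A^*$

We consider $P=(1-\epsilon)Q+\epsilon H$, where $Q$ describes the regular observations and $H$ is arbitrary. Three thresholds will occur:
$$
\epsilon_0=\frac1{1+\kappa},\qquad
\epsilon_1=\frac{\log a}{\log(a\gamma)},\qquad
\epsilon_2=\frac{\log\gamma}{\log(a\gamma)}=1-\epsilon_1 .
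$$
They satisfy $1/3\le\epsilon_0\le\epsilon_1<1/2<\epsilon_2$. We have $\epsilon_0=\epsilon_1$ if $d=d_{H'}$ or $a=2$.

**Theorem 1.** *Let $Q$ have mean length $\mu$.*

*(a) If $0\le\epsilon<\epsilon_2$, then $|m|\le C_\epsilon(1+\mu)$ for every $H$ and every $m\in T(P)$.*

*(b) If $\epsilon>\epsilon_2$ and $H$ is the point mass at $0^M$, then every $m\in T(P)$ satisfies $|m|\ge(1-o(1))M$ as $M\to\infty$.*

Therefore, the breakdown point is exactly $\epsilon_2$ at every $Q$. Under the edit distances it is $2/3$ for binary strings and about $0.642$ for nucleotide sequences. The familiar upper bound of one half rests on equivariance under a suitable group [7], which is absent here.

This high breakdown point reflects a preference for short strings. Exchanging $Q$ and $H$ in Part (a) shows its cost.

**Corollary 1.** *If $\epsilon>\epsilon_1$, then $|m|\le C_\epsilon(1+\mathrm E_H|s|)$ for every $Q$ and every $m\in T(P)$.*

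Suppose, for example, that 64% of a sample consists of identical copies of one nucleotide sequence and that the rest consists of fragments of bounded length. Under $d_L$, the estimate then has bounded length, however long the majority sequence is.

## 4 Maximum bias of the maximum likelihood estimator on $A^*$

Given $Q$ and a target string $\lambda$, we put $n=|\lambda|$ and $\rho=\mathrm E_Q\,d(\lambda,s)$. The maximum bias is
$$
B(\epsilon)=\sup_H\ \max\bigl\{d(m,\lambda): m\in T((1-\epsilon)Q+\epsilon H)\bigr\}.
$$
In asymptotic statements, $\lambda$ and $Q$ vary with $n\to\infty$, while $a$ and $\epsilon$ are fixed.

### 4.1 General bounds

The following theorem assumes nothing about the form of $Q$, so it applies directly to finite samples.

**Theorem 2.** *(a) If $\epsilon<\epsilon_0$, then $B(\epsilon)\le C_\epsilon(1+\rho)$.*

*(b) If $\epsilon_1<\epsilon<\epsilon_2$, then $n-C_\epsilon\le B(\epsilon)\le C_\epsilon(1+n+\rho)$.*

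If $d=d_{H'}$ or $a=2$, the two ranges meet, and the threshold is sharp for every sequence of targets with $\rho=o(n)$. For the edit distances on larger alphabets, long outliers give a second obstruction.

**Proposition 3.** *Suppose that $\rho=o(n)$. We have $B(\epsilon)=\Omega(n)$ in each of the following cases.*

*(a) $d=d_S$, $\lambda=0^n$, and $\epsilon>1/3$.*

*(b) $d=d_L$, $a\ge3$, $n$ is even, $\lambda=0^{n/2}1^{n/2}$, and $\epsilon>\log\gamma/\log(a^2\gamma)$.*

Thus the threshold in Theorem 2(a) is optimal for $d_S$ on every alphabet. For $d_L$, it is optimal when $a=2$ and again in the limit $a\to\infty$.

### 4.2 Exact exponent under the Laplace-like distribution

We introduce two conditions.

C$_1$: $Q=L_{A^*}(\lambda,\rho)$, and $\log(1+\rho)/\log n\to\alpha$ for some $\alpha\in[0,1)$.

C$_2$: Either $d=d_{H'}$, or no string of length $\ell=\lceil3\log_2n\rceil$ occurs at two positions of $\lambda$ as a contiguous substring.

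By a union bound, C$_2$ fails for a proportion at most $n^2a^{-\ell}\le1/n$ of the strings of length $n$. The next lemma measures how strongly the regular observations oppose a change of location.

**Lemma 1.** *Suppose that C$_1$ and C$_2$ hold. The following estimates are uniform in $m\ne\lambda$, where $k=d(m,\lambda)$.*

*(a) $\mathrm E_Q[d(m,s)-d(\lambda,s)]\ge(1-o(1))k$.*

*(b) If $k\le(1+\rho)\log n$, then $\mathrm E_Q[c(m,s)-c(\lambda,s)]\ge(1-\alpha-o(1))k\log n$.*

A regular observation therefore loses about $(1-\alpha)\log n$ or more for each edit of the location. By Proposition 2(b), an outlier gains at most about $\log(n/k)$ for each edit. The balance between these quantities determines the bias.

**Theorem 3.** *Suppose that (i) C$_1$ and C$_2$ hold and (ii) $0<\epsilon<\epsilon_0$. Set*
$$
\eta=1-\frac{(1-\alpha)(1-\epsilon)}{\epsilon}.
$$

*(a) If $\epsilon<(1-\alpha)/(2-\alpha)$, that is, $\eta<0$, then $B(\epsilon)=0$ for all large $n$.*

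*(b) If $\epsilon>(1-\alpha)/(2-\alpha)$, then $B(\epsilon)=n^{\eta+o(1)}$.*

*The same conclusions hold if (ii) is replaced by (ii′): $0<\epsilon<1/2$ and $B(\epsilon)=o(n)$.*

The outliers that attain the exponent in Part (b) are copies of $\lambda$ from which a short suffix has been removed.

Theorem 3 also describes large independent samples from $P$. By Theorem 1(a) with $\epsilon=0$ and the strong law of large numbers, the sample estimates almost surely remain eventually in a fixed finite set. On that set the empirical criterion converges to $\Lambda_P$, so the estimates eventually belong to $T(P)$.

## 5 Consequences for median strings and string clustering

A median string of $P$ is a minimizer of $\mathrm E_P\,d(m,s)$. The discrepancy between the median and the mode found in [13] disappears under our conditions, even in the presence of outliers.

**Corollary 2.** *Suppose that (i) C$_1$ and C$_2$ hold and (ii) $0\le\epsilon<1/2$. For all large $n$ and every $H$, the string $\lambda$ is the unique median string of $(1-\epsilon)Q+\epsilon H$.*

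On $\mathbb R$, the median and the Laplace maximum likelihood estimator coincide. On $A^*$, the first remains exact up to one half, whereas the range in which the second is exact shrinks to zero as $\alpha\to1$.

These results bear on the EM algorithm for the Laplace-like mixture. If its M step maximizes jointly over the two parameters of a component, the new location belongs to $T(P)$, where $P$ weights each observation by its posterior probability of belonging to that component. Theorem 2(a) then bounds the displacement caused by misassigned strings whose share of the weight is below $\epsilon_0$. Corollary 1 shows that fragments capture the component once their share exceeds $\epsilon_1$.

## 6 Concluding remarks

We determined the breakdown point of the Laplace-like maximum likelihood estimator for three distances and every alphabet with at least two letters. For the extended Hamming distance, and for all three distances on binary strings, we also determined the exponent of the maximum bias under C$_1$ and C$_2$ for every $\epsilon$ other than the thresholds themselves.

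One point remains open. For the edit distances with $a\ge3$, we locate the transition to bias of order $n$ for a general target only within $[1/3,\epsilon_1]$. For nucleotide sequences this interval is approximately $[0.333,0.358]$. By the last sentence of Theorem 3, no new sublinear behavior occurs inside it.

## Appendix

### A1 Basic properties of spheres of strings

Let $|u|=L$. Under $d_{H'}$, the number of strings in $\partial U(u,r)$ of length at least $L$ is
$$
W_L(r)=\sum_{i=0}^r\binom Li(a-1)^ia^{r-i}
=a^r\sum_{I\subset\{1,\dots,L\},\ |I|\le r}(1-1/a)^{|I|}
$$
(compare [12]). The number of length $L-j$, for $1\le j\le\min\{r,L\}$, is $\binom{L-j}{r-j}(a-1)^{r-j}$. This is at most the term $i=r-j$ above. We obtain
$$
W_L(r)\le N_u(r)\le2W_L(r),\qquad
W_L(r+k)\le W_L(r)W_L(k),\qquad
W_L(r)\le W_{L+1}(r)\le\frac\gamma aW_L(r).\tag{1}
$$
The second relation follows by splitting $I$ after its first $\min\{r,|I|\}$ elements. The third follows by distinguishing whether $L+1\in I$.

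For the edit distances, we use the fact that $u$ is a subsequence of exactly $\sum_{i=0}^r\binom{L+r}{i}(a-1)^i$ strings of length $L+r$ [5]. All these strings lie in $\partial U(u,r)$, and hence
$$
N_u(r)\ge\binom{L+r}{r}(a-1)^r.\tag{2}
$$

**Lemma 2.** *Let $|u|=L$.*

*(a) $a^r\le N_u(r)\le N_u(r+1)$, $V_u(r)\le2N_u(r)$, and $V_u(r)\le2a^{L+r}$.*

*(b) $\max\{2,L/r\}^r\le N_u(r)\le(6a(1+L/r))^r$ for $r\ge1$.*

*(c) $N_u(L)\ge\gamma^L/(2L+1)$. If $u=0^L$, then $N_u(L)\le2\gamma^L$.*

*(d) For the edit distances, $N_u(r)\ge a^{L+r}/2$ if $r\ge2aL$.*

**Proof.** (a) Appending $r$ letters to $u$ gives $N_u(r)\ge a^r$. Appending one letter to the strings of a ball gives $V_u(r+1)\ge2V_u(r)$, so $N_u(r+1)\ge V_u(r)$. This proves the monotonicity and $V_u\le2N_u$. The last bound counts the strings of length at most $L+r$.

(b) The lower bound follows from (a), (1), and (2). A string in $\partial U(u,r)$ is described by $r$ edits from left to right, each of at most $2a$ kinds, and by the number of matched letters immediately before each edit. These numbers sum to at most $L$. Hence $N_u(r)\le(2a)^r\binom{L+r}{r}$, which gives the upper bound.

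(c) For $d_{H'}$, use $W_L(L)=\gamma^L$. For the edit distances, (2) gives the lower bound. A string in $\partial U(0^L,L)$ has length at most $2L$ and at most $L$ nonzero letters. There are at most $\sum_{j\le2L}2^j(a-1)^L\le2\gamma^L$ such strings.

(d) In a sequence of independent uniform letters, the waiting time until $u$ has appeared as a subsequence has mean $aL$. Apply Markov's inequality. ∎

Put $\psi_L(r)=r\log(2+L/r)$ and $\psi_L(0)=0$. This function is nondecreasing in both variables and concave in $r$. Since $\max\{2,t\}^2\ge2+t$, Lemma 2(b) gives
$$
\tfrac12\psi_L(r)\le\log N_u(r)\le C\psi_L(r).\tag{3}
$$

### A2 Rigidity of optimal alignments

In this subsection, $d$ is an edit distance. An alignment of $t$ with $u$ is a lattice path from $(0,0)$ to $(|t|,|u|)$. Its steps $(1,0)$, $(0,1)$, and $(1,1)$ delete a letter, insert a letter, and pair two letters, respectively. Pairing unequal letters is forbidden for $d_S$. A step that pairs equal letters is a match, and every other step is an edit. The cost of the path is its number of edits, and the minimum cost is $d(t,u)$.

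Suppose that $\lambda$ satisfies C$_2$. Cut it into blocks $\lambda=\lambda_1\cdots\lambda_p$ of length $\ell$, the last possibly shorter. A *parsing* of a string $t$ is a factorization $t=t_1\cdots t_p$ into possibly empty strings, and its costs are $e_j=d(\lambda_j,t_j)$. For an interval $J\subset\{1,\dots,p\}$, we write $t_J$ for the concatenation of its blocks and $e(J)=\sum_{j\in J}e_j$.

Cutting an optimal alignment produces a parsing with total cost $d(\lambda,t)$, which we call optimal. An optimal parsing satisfies $d(\lambda_J,t_J)=e(J)$ for every interval $J$.

We say that block $i$ is *$\theta$-quiet for $e$* if $e(J)<\theta|J|$ for every interval $J\ni i$. We use the covering argument from the Hardy–Littlewood maximal inequality. A minimal cover by intervals covers each index at most twice, and therefore
$$
\text{a union }Z\text{ of intervals }J\text{ with }e(J)\ge\theta|J|\text{ satisfies }|Z|\le\frac2\theta\sum_{j\in Z}e_j.\tag{4}
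$$

**Lemma 3.** *Let $t$ and $u$ have parsings, not necessarily optimal, and set $g_j=d(\lambda_j,t_j)+d(\lambda_j,u_j)$. If block $i$ is $\frac18$-quiet for $g$, then $t_i=u_i=\lambda_i$, and every optimal alignment of $t$ with $u$ matches $t_i$ with $u_i$ letter by letter.*

**Proof.** Taking $J=\{i\}$ gives $g_i=0$. Let $\pi_0$ be a concatenation of optimal alignments of the pairs $(t_j,u_j)$. Its cost on block $j$ is at most $g_j$.

Suppose that an optimal alignment $\pi$ omits a step of $\pi_0$ in block $i$. Take the nearest common vertices of the two paths on either side of this step. The subpaths $\pi'$ and $\pi_0'$ between these vertices have no common step. Let $J\ni i$ be the smallest interval of blocks containing the steps of $\pi_0'$. By optimality, the cost of $\pi'$ is at most that of $\pi_0'$, and hence at most $g(J)$. Also $g(J)\ge1$, since otherwise both subpaths would be the same diagonal.

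Consider the indices $j\in J$ other than its two ends. At most $g(J)$ of them have $t_j\ne\lambda_j$. For at most $g(J)$ others, $\pi'$ makes an edit inside $t_j$. For each remaining $j$, the path $\pi'$ matches $t_j=\lambda_j$ with a window of $\ell$ consecutive letters of $u_J$. These windows are disjoint.

Suppose that such a window begins in $u_h$ and ends in $u_{h'}$. If $u_b=\lambda_b$ for all $h\le b\le h'$, then C$_2$ forces the window to be the block $u_j$ itself. The paths $\pi'$ and $\pi_0'$ would then share a step. We may therefore charge the window to an index $b\in[h,h']$ with $u_b\ne\lambda_b$.

Since $|u_b|\le\ell+g_b$, at most $1+g_b$ windows lie inside $u_b$, and at most two cross its ends. Thus $b$ is charged at most $4g_b$ times. Altogether, $|J|\le2+6g(J)\le8g(J)$, which contradicts quietness. ∎

### A3 Proofs of the results

**Proof of Proposition 1.** (a) For $d_{H'}$, use (1). For an edit distance, let $s\in\partial U(u,r+k)$ and cut an optimal alignment after its $r$-th edit. This gives $u=u_1u_2$ and $s=s_1s_2$ with $d(u_1,s_1)\le r$ and $d(u_2,s_2)\le k$.

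Put $t=s_1u_2$ and $t'=u_1s_2$. We have $d(u,t)\le r$ and $d(t,s)\le k$, so $d(u,t)=r$. Similarly, $d(u,t')=k$. In the free group on $A$,
$$
t\,u^{-1}\,t'=s_1u_2\,u_2^{-1}u_1^{-1}\,u_1s_2=s .
$$
Hence $(t,t')$ determines $s$ without knowledge of the cut, and $s\mapsto(t,t')$ is an injection into $\partial U(u,r)\times\partial U(u,k)$.

(b) We use the light edges of a prefix tree, in the sense of [15]. Let $Y=U(u,r+1)$, and let $Y_v$ be the set of its strings with prefix $v$. Call site $i$ of $y\in Y$ light if $|Y_{vx}|\le|Y_v|/2$, where $vx$ is the prefix of $y$ of length $i$ and $x$ is a letter. Each $y$ has at most $\log_2|Y|$ light sites.

Let $s\in U(u,r)$ and $1\le i\le L-r$, so that $i\le|s|$. Let $v$ be the prefix of $s$ of length $i-1$. Since $a\ge2$, some letter $x$ satisfies $|Y_{vx}|\le|Y_v|/2$. Insert $x$ at site $i$, or substitute it there if $d=d_{H'}$. The result is a string $y\in Y$ whose site $i$ is light. Each pair $(y,i)$ arises from at most $a$ strings $s$, which proves the claim.

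(c) Fix an optimal alignment of $u$ with each $s\in\partial U(u,r+1)$. Undoing any one insertion or substitution gives a string $s'\in U(u,r)$. For a maximal run of $h$ deletions and each $1\le i\le h$, restoring the first $i$ deleted letters gives a string $s'$ with $d(u,s')=r+1-i$.

In each case, record $s'$, the position of the change, and one of $2a$ operations: an insertion, a substitution, or the deletion of $r+1-d(u,s')$ consecutive letters. Each $s$ yields $r+1$ distinct records, and each record determines $s$. There are at most $2a(L+r+1)V_u(r)$ records. Now use $V_u\le2N_u$. ∎

**Proof of Proposition 2.** Put $L=|m|$ and $r=d(m,s)$. By monotonicity, $c(\lambda,s)\le\log N_\lambda(r+k)$.

**(Step 1)** For $d_{H'}$, Equation (1) and $n\le L+k$ give
$$
N_\lambda(r+k)\le2(\gamma/a)^kN_m(r)N_m(k).
$$
Part (a) follows from $(\gamma/a)^k=a^{(\kappa-1)k}\le N_m(k)^{\kappa-1}$. Part (b) follows from Lemma 2(b).

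For the edit distances, $U(\lambda,r+k)\subset U(m,r+2k)$. Proposition 1(a) therefore gives
$$
N_\lambda(r+k)\le2N_m(r+2k)\le2N_m(r)N_m(k)^2,
$$
which is Part (a).

**(Step 2)** We prove Part (b) for the edit distances. If $r\ge2aL$, Lemma 2 gives $N_\lambda(r+k)\le2a^{n+r+k}\le4a^{2k}N_m(r)$, which suffices. Suppose that $r<2aL$. An optimal alignment gives
$$
\lambda=v_0x_1v_1\cdots x_kv_k,\qquad m=v_0y_1v_1\cdots y_kv_k,\qquad |x_i|,|y_i|\le1.
$$
Every $t\in U(\lambda,r+k)$ can be written as $t_0z_1t_1\cdots z_kt_k$ with $|z_i|\le1$ and $\sum_id(v_i,t_i)\le r+k$. Here $z_i$ is the letter paired with $x_i$, if there is one. The string $t'=t_0y_1t_1\cdots y_kt_k$ then belongs to $U(m,r+k)$.

We can recover $t$ from $t'$, the $z_i$, and the $k$ integers $|t_i|-|v_i|$ with $i<k$. The absolute values of these integers sum to at most $r+k$. Consequently,
$$
V_\lambda(r+k)\le(2a+2)^k\binom{r+2k}{k}V_m(r+k).
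$$
Proposition 1(c) gives $V_m(r+k)\le2(Cn)^k\frac{r!}{(r+k)!}N_m(r)$. Finally,
$$
\binom{r+2k}{k}\frac{r!}{(r+k)!}=\frac1{k!}\prod_{i=1}^k\frac{r+k+i}{r+i}\le\frac1{k!}\binom{2k}{k}\le\Bigl(\frac{11}{k}\Bigr)^k .
$$
Hence $N_\lambda(r+k)\le(Cn/k)^kN_m(r)$. ∎

We record three consequences for the remaining proofs. First, $G$ is increasing and concave with $G(0)=0$, so it is subadditive. Thus
$$
\bigl|G(\mathrm E_Pd(m,s))-G(\mathrm E_Pd(m',s))\bigr|\le G(d(m,m'))\le1+\log(1+d(m,m')).\tag{5}
$$
Second, monotonicity, Proposition 1(a), and (3) give $|c(u,s)-c(u,v)|\le C\psi_{|u|}(d(v,s))$. By Jensen's inequality,
$$
\bigl|\mathrm E_Qc(u,s)-c(u,v)\bigr|\le C\psi_{|u|}\bigl(\mathrm E_Qd(v,s)\bigr)\qquad\text{for all }u,v\in A^*.\tag{6}
$$
Third, Proposition 2(b) and (5) give, for every $P$,
$$
\Lambda_P(\lambda)-\Lambda_P(m)\le k\log(n/k)+Ck\qquad\text{if }1\le k=d(m,\lambda)\le n/2.\tag{7}
$$

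**Proof of Theorem 1.** Put $\Delta=(1-\epsilon)\log\gamma-\epsilon\log a$, and let $|m|=L$. Equation (6) with $v=o$ and Lemma 2(c) give
$$
\mathrm E_Qc(m,s)\ge L\log\gamma-\log(2L+1)-C\psi_L(\mu).
$$
For every $s$, we have $c(o,s)=|s|\log a$ and $c(m,s)\ge(|s|-L)\log a$. Using (5) and $\mu\log a\le C\psi_L(\mu)$, we obtain
$$
\Lambda_P(m)-\Lambda_P(o)\ge\Delta L-C\psi_L(\mu)-C\log(2+L).\tag{8}
$$

If $\epsilon<\epsilon_2$, then $\Delta>0$. The last two terms of (8), divided by $L$, tend to zero as $L/(1+\mu)\to\infty$. This proves Part (a).

In Part (b), $\Delta<0$ and $\Lambda_P(o)\ge\epsilon M\log a$. By (6) and Lemma 2(c), $\Lambda_P(0^M)\le(1-\epsilon)M\log\gamma+o(M)$. Every minimizer $m$ therefore satisfies $\Lambda_P(m)-\Lambda_P(o)\le\Delta M+o(M)$. If $L\le M$, then (8) gives $\Delta L\le\Delta M+o(M)$, that is, $L\ge M-o(M)$. ∎

**Proof of Corollary 1.** Apply Theorem 1(a) with $Q$ and $H$ exchanged, noting that $1-\epsilon<\epsilon_2$. ∎

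**Proof of Theorem 2.** (a) Let $m\in T(P)$, $L=|m|$, and $k=d(m,\lambda)\ge1$. Put $\delta=1-(1+\kappa)\epsilon>0$ and $t=k/(1+\rho)$. Since $n\le L+k$, Equation (6) gives
$$
\mathrm E_Q[c(m,s)-c(\lambda,s)]\ge c(m,\lambda)-C\psi_{L+k}(1+\rho).\tag{9}
$$
Apply Proposition 2(a) to the outliers, and use (5) and $\Lambda_P(m)\le\Lambda_P(\lambda)$. We find that
$$
\delta\,c(m,\lambda)\le C\psi_{L+k}(1+\rho)+C\log(2+k).
$$
By (3), $c(m,\lambda)\ge\frac12k\log(2+L/k)$. Moreover,
$$
\psi_{L+k}(1+\rho)=\frac kt\log\bigl(2+t(1+L/k)\bigr)\le\frac kt\bigl(\log(2+t)+\log(2+L/k)\bigr).
$$
Dividing by $k\log(2+L/k)$ and using $k\ge t$ gives $\delta\le C\log(2+t)/t$. Hence $t\le C_\epsilon$.

(b) For the lower bound, apply Corollary 1 with $H$ concentrated at $o$. For the upper bound, apply Theorem 1(a), using $\mu\le n+\rho$ and $d(m,\lambda)\le|m|+n$. ∎

**Proof of Proposition 3.** By (7), it suffices to find $H$ and $w$ with $\Lambda_P(\lambda)-\Lambda_P(w)=\Omega(n)$. We take $H$ concentrated at a string $t$ and choose $w$ with $|w|\le n$, such that $d(\lambda,t)\ge2an$ and $d(w,t)=|t|-|w|$. Lemma 2(a) and (d), together with (5) and (6), then give
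$$
\Lambda_P(\lambda)-\Lambda_P(w)\ge\epsilon\bigl(n+d(\lambda,t)-|t|\bigr)\log a-(1-\epsilon)c(w,\lambda)-o(n).\tag{10}
$$

(a) Take $w=o$ and $t=1^{2an}$. Then $d(\lambda,t)=|t|+n$ and $c(o,\lambda)=n\log a$. The right-hand side of (10) is $(3\epsilon-1)n\log a-o(n)$.

(b) Take $w=0^{n/2}$ and $t=2^{2an}0^{n/2}$, where exponents denote repetition. The cost of an alignment of $\lambda$ with $t$ is $|t|$, minus the number of matches, plus the number of deletions. Only zeros can be matched. If there are $j\ge1$ matches, at most $n/2-j$ letters of $t$ follow the last one, so at least $j$ of the ones in $\lambda$ are deleted. Hence $d(\lambda,t)\ge|t|$.

By Lemma 2(c), $c(w,\lambda)\le\frac n2\log\gamma+\log2$. The right-hand side of (10) is thus at least $\frac n2\bigl(2\epsilon\log a-(1-\epsilon)\log\gamma\bigr)-o(n)$, and the coefficient is positive by hypothesis. ∎

**Proof of Lemma 1.** **(Step 1)** Put $r_0=(1+\rho)\log n=n^{\alpha+o(1)}$. For large $n$, Proposition 1(b) and Lemma 2 give
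$$
\frac{V_u(r+1)}{V_u(r)}\ge\Gamma:=\frac{n}{Cr_0\log n}=n^{1-\alpha+o(1)}\qquad\text{if }n/2\le|u|\le2n,\ r\le2r_0.\tag{11}
$$
In Steps 2 to 5, $s$ is uniform on $\partial U(\lambda,r)$ for a fixed $r\le r_0$. We prove that, uniformly in $r$ and $m$,
$$
\mathrm E[r+k-d(m,s)]=o(k),\tag{12}
$$
$$
\log N_\lambda(r)\le\log N_m(r)+o(k\log n)\qquad\text{if }k\le r_0.\tag{13}
$$
Both are trivial for $r=0$, so we assume $r\ge1$.

**(Step 2)** Let $d=d_{H'}$. Then (13) follows from (1). The quantity $r+k-d(m,s)$ is at most twice the number of sites at which both $m$ and $s$ differ from $\lambda$.

Suppose that $s$ differs from $\lambda$ at a given site. According as $|s|=n$, $|s|>n$, or $|s|<n$, it arises from a string of $U(\lambda,r-1)$ by a substitution at that site, by appending a letter, or by removing the last letter. This event has probability at most $2aV_\lambda(r-1)/N_\lambda(r)\le4a/\Gamma$. Summing over the $k$ sites at which $m$ differs from $\lambda$ proves (12).

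**(Step 3)** In Steps 3 to 5, $d$ is an edit distance. Fix an optimal parsing of every $s$, with costs $e$. We claim that, for fixed $0<\theta\le1/8$ and uniformly in $i$,
$$
\Pr(\text{block }i\text{ is not }\theta\text{-quiet for }e)=o(1).\tag{14}
$$
On this event, take a longest interval $J\ni i$ with $j:=e(J)\ge\theta|J|$. Replace each block of $s_J$ by the corresponding block of $\lambda$. We obtain a parsed string $s'\in U(\lambda,r-j)$ whose costs $e'$ vanish on $J$. If an interval $J'\ni i$ is not contained in $J$, maximality gives
$$
e'(J')=e(J\cup J')-e(J)<\theta|J'\setminus J|\le\theta|J'|.
$$
Thus block $i$ is $\theta$-quiet for $e'$.

Apply Lemma 3 to $\lambda$, with its own blocks, and to $s'$. The position of block $i$ in $s'$ can be read from any optimal alignment, so it is determined by the unparsed string $s'$. Given $J$, the position of $s'_J=\lambda_J$ is then determined as well. Hence $(s',J,s_J)$ determines $s$.

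For given $j$, there are at most $\Gamma^{-j}V_\lambda(r)$ choices of $s'$ by (11). Since $|J|\le j/\theta$, there are at most $(j/\theta)^2$ choices of $J$. By Lemma 2(b), there are at most $(6a(1+\ell/\theta))^j$ choices of $s_J\in\partial U(\lambda_J,j)$. The probability in (14) is therefore at most
$$
2\sum_{j\ge1}\Bigl(\frac j\theta\Bigr)^2\Bigl(\frac{6a(1+\ell/\theta)}{\Gamma}\Bigr)^j=o(1).
$$

**(Step 4)** Fix an optimal parsing of $m$, with costs $f$, and put $g=e+f$. A *segment* is a maximal interval of blocks that are not $\frac18$-quiet for $g$. All nonzero costs lie in segments. Each segment $I$ is a union of intervals $J$ with $g(J)\ge|J|/8$, so $|I|\le16g(I)$ by (4).

By Lemma 3, an optimal alignment of $m$ with $s$ matches every block outside the segments. Therefore
$$
d(m,s)=\sum_Id(m_I,s_I)\ge\sum_I|e(I)-f(I)|=r+k-2X,\qquad X:=\sum_I\min\{e(I),f(I)\}.
$$

Fix $0<\tau\le1$. The segments with $e(I)<\tau f(I)$ contribute at most $\tau k$ to $X$. Any other segment satisfies $e(I)\ge\tau g(I)/2\ge\tau|I|/32$, so none of its blocks is $\frac\tau{32}$-quiet for $e$. By (14),
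$$
\mathrm EX\le\tau k+\sum_if_i\Pr\bigl(\text{block }i\text{ is not }\tfrac\tau{32}\text{-quiet for }e\bigr)\le(\tau+o(1))k.
$$
Since $\tau$ is arbitrary, $\mathrm EX=o(k)$ uniformly in $r$ and $m$. This proves (12).

**(Step 5)** Suppose that $k\le r_0$, and put $x=\lfloor2\mathrm EX\rfloor=o(k)$. At least half of the strings $s$ have $X\le x$. For each of them, form $s^*$ by replacing $s_I$ with $m_I$ in every segment with $f(I)>e(I)$. Let $Z$ be the union of these segments. Each other segment contributes at most $e(I)+f(I)$ to $d(m,s^*)$, so $s^*\in U(m,r+x)$.

The inherited parsing of $s^*$ has costs at most $g$. By Lemma 3, any optimal alignment of $\lambda$ with $s^*$ locates every block outside the segments. The replaced segments are the maximal intervals of $Z$, and each is bounded by such blocks or by an end of the string. Hence $s$ is determined by $s^*$, $Z$, and the removed strings $s_I$.

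A replaced segment satisfies $|I|\le32f(I)$. By (4), $Z$ is therefore a subset of a set of size at most $64k$ that depends only on $f$. Given $Z$, the removed strings arise from the strings $\lambda_I$ by at most $x$ edits in total. Specifying a segment, a position, and a kind for each edit gives at most $(Cn^2)^x$ possibilities. Using Proposition 1(a) and Lemma 2, we conclude that
$$
\tfrac12N_\lambda(r)\le2^{64k}(Cn^2)^xV_m(r+x)\le2^{64k+1}(Cn^3)^xN_m(r).
$$
This proves (13).

**(Step 6)** Now let $d$ be any of the three distances, let $s\sim Q$, and put $R=d(\lambda,s)$ and $h=d(m,s)-R$. Given $R$, the string $s$ is uniform on its sphere. We have $|h|\le k$ and $\Pr(R>r_0)\le1/\log n$. Thus (12) gives $\mathrm E(k-h)=o(k)$, which is Part (a).

Let $k\le r_0$. By Markov's inequality, there is an event of probability $1-o(1)$ on which $R\le r_0$ and $h\ge(1-o(1))k$. On this event, (11) and (13) give
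$$
c(m,s)\ge\log N_m(R)+h\log\Gamma-\log2\ge c(\lambda,s)+(1-\alpha-o(1))k\log n.
$$
Outside it, Proposition 2(b) gives $c(m,s)-c(\lambda,s)\ge-k(\log n+C)$. Taking expectations proves Part (b). ∎

**Proof of Theorem 3.** By Theorem 2(a), condition (ii) implies (ii′), so we assume (ii′). Note that $(1-\epsilon)(1-\alpha)=\epsilon(1-\eta)$ and that $\eta<\alpha$.

**(Step 1)** Let $H$ be arbitrary, and let $m\in T(P)$ with $k=d(m,\lambda)\ge1$. By (ii′), $k=o(n)$.

Suppose first that $k>(1+\rho)\log n$. The last term of (9) is then $O(k)$, and $c(m,\lambda)\ge k\log(n/k)-Ck$ by Lemma 2(b). With Proposition 2(b) and (5), this gives
$$
\Lambda_P(m)-\Lambda_P(\lambda)\ge(1-2\epsilon)k\log(n/k)-Ck>0
$$
for large $n$, a contradiction.

Hence Lemma 1(b) applies. Together with Proposition 2(b) and (5), it gives
$$
0\ge\frac{\Lambda_P(m)-\Lambda_P(\lambda)}k\ge(1-\epsilon)(1-\alpha)\log n-\epsilon\log\frac nk-o(\log n)=\epsilon\bigl(\log k-(\eta+o(1))\log n\bigr).
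$$
Thus $k\le n^{\eta+o(1)}$ uniformly in $H$. This proves Part (a) and the upper bound in Part (b).

**(Step 2)** Let $0<\eta'<\eta$ and $K=\lfloor n^{\eta'}\rfloor$, so that $K=o(\rho)$. Let $w$ be the prefix of $\lambda$ of length $n-K$, and let $H$ be concentrated at $w$.

We have $N_w(r)\le2N_\lambda(r)$ for all $r$. For $d_{H'}$, this follows from (1). For the edit distances, appending the missing suffix injects $U(w,r)$ into $U(\lambda,r)$.

Put $\phi=\log N_\lambda$ and $R=d(\lambda,s)$. Then $c(\lambda,s)=\phi(R)$ and $c(w,s)\le\phi(R+K)+\log2$. Because $R$ is geometric under $Q$ and $\phi\ge0$,
$$
\mathrm E_Q\phi(R+K)\le(1+1/\rho)^K\,\mathrm E_Q\phi(R).
$$
Lemma 2(b) and Jensen's inequality give $\mathrm E_Q\phi(R)\le\rho\log(6a(1+n/\rho))$. Since $(1+1/\rho)^K-1=(1+o(1))K/\rho$, we obtain
$$
\mathrm E_Q[c(w,s)-c(\lambda,s)]\le(1-\alpha+o(1))K\log n.
$$

On the other hand, $c(w,w)=0$ and $c(\lambda,w)\ge K\log(n/K)\ge(1-\eta')K\log n$. By (5),
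$$
\Lambda_P(\lambda)-\Lambda_P(w)\ge\bigl(\epsilon(\eta-\eta')-o(1)\bigr)K\log n.
$$
Every minimizer gains at least as much, so by (7) it lies at distance $\Omega(K)$ from $\lambda$. Letting $\eta'$ increase to $\eta$ completes the proof. ∎

**Proof of Corollary 2.** Let $m\ne\lambda$ and $k=d(m,\lambda)$. Lemma 1(a) and the triangle inequality give $\mathrm E_P[d(m,s)-d(\lambda,s)]\ge(1-2\epsilon-o(1))k$ uniformly in $m$ and $H$. This is positive for large $n$. ∎

## References

[1] R. Ahlswede and N. Cai. Shadows and isoperimetry under the sequence-subsequence relation. *Combinatorica* 17, 1997.

[2] D. Bar-Lev, T. Etzion, and E. Yaakobi. On the size of balls and anticodes of small diameter under the fixed-length Levenshtein metric. arXiv:2206.07995.

[3] G. Bilardi and M. Schimd. Computable bounds and Monte Carlo estimates of the expected edit distance. arXiv:2211.07644.

[4] D. Chakraborty, D. Das, and R. Krauthgamer. Approximate trace reconstruction via median string (in average-case). arXiv:2107.09497.

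[5] V. Chvátal and D. Sankoff. Longest common subsequences of two random sequences. *J. Appl. Probab.* 12:306–315, 1975.

[6] A. Comăneci and F. Plastria. Breakdown points of Fermat–Weber problems under gauge distances. arXiv:2306.13424.

[7] P. L. Davies and U. Gather. Breakdown and groups. *Ann. Statist.* 33:977–988, 2005.

[8] D. L. Donoho and P. J. Huber. The notion of breakdown point. In *A Festschrift for Erich L. Lehmann*, 157–184. Wadsworth, 1983.

[9] F. R. Hampel. A general qualitative definition of robustness. *Ann. Math. Statist.* 42:1887–1896, 1971.

[10] P. J. Huber. Robust estimation of a location parameter. *Ann. Math. Statist.* 35:73–101, 1964.

[11] T. Kohonen. Median strings. *Pattern Recognit. Lett.* 3:309–313, 1985.

[12] H. Koyano and M. Hayashida. Volume formula and growth rates of the balls of strings under the edit distances. *Appl. Math. Comput.*, 2023.

[13] H. Koyano, M. Hayashida, and T. Akutsu. Optimal string clustering based on a Laplace-like mixture and EM algorithm on a set of strings. arXiv:1411.6471.

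[14] A. Nienkötter, S. Vega-Pons, and X. Jiang. Robustness of generalized median computation for consensus learning in arbitrary spaces. arXiv:2503.05215.

[15] D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *J. Comput. System Sci.* 26:362–391, 1983.
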